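\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand\cM{\mathcal M}
\newcommand\cL{\mathcal L}
\newcommand\cF{\mathcal F}
\newcommand\bbE{\mathbb E}
\newcommand\sTheta{\mathsf\Theta}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of the convergence rate of parallel SMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel sequential Monte Carlo (SMC$_\parallel$) runs $P$ independent samplers of $N$ particles and weights each by its estimate of the evidence. Liang et al.\ bound its mean squared error by $C/(NP)$, building on the Feynman--Kac theory of a single sampler. This note proves their theorem from first principles, by one short induction on a weighted sum over all $NP$ particles. The proof needs no single-sampler theorem, no separate unbiasedness argument, no error estimate for the evidence, and no mixing condition. It holds for all $N$ and $P$, with an explicit constant.
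\end{abstract}

\section{Introduction}

Bayesian prediction requires expectations $\pi(\varphi)$ under a posterior $\pi\propto\cL\,\pi_0$, where $\cL$ is the likelihood and $\pi_0$ the prior. A sequential Monte Carlo (SMC) sampler \cite{ddj,dai} approximates them by carrying particles from $\pi_0$ to $\pi$ through repeated selection and mutation. Selection makes the particles communicate, which is costly when they sit on different machines.

One remedy is to run $P$ samplers of $N$ particles in isolation. Their plain average keeps a bias of order $1/N$, however large $P$ is \cite{verge}. Weighting each sampler by its estimate of the evidence $\pi_0(\cL)$ restores consistency in $P$ \cite{wlh,dai}. Liang et al.\ \cite{liang} call this method SMC$_\parallel$ and apply it to Bayesian deep learning. Their main theorem states that its mean squared error (MSE) is at most $C/(NP)$.

This note contributes the following.
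\begin{itemize}
\item[(a)] A self-contained proof of that theorem, restated here as Theorem~\ref{thm:main}. The entire argument is Appendix~\ref{app:theory}. Its ingredients are classical, and Section~\ref{sec:compare} says where they come from and which steps of earlier proofs are removed.
\item[(b)] Two complements on the scope of the theorem, neither of which is used in (a). Proposition~\ref{prop:ext} relaxes the boundedness hypotheses. Example~\ref{ex:adapt} shows that the theorem can fail if each sampler adapts its own temperatures.
\end{itemize}

\section{Setup and Algorithm}

\textbf{The targets.} Let $\pi_0$ be a probability measure on a measurable space $\sTheta$, and let $\cL:\sTheta\to(0,\infty)$ be bounded. All functions are measurable, and $|\cdot|_\infty$ is the supremum norm. For temperatures $0=\lambda_0<\dots<\lambda_J=1$, put
\[
f_j=\cL^{\lambda_j}\pi_0,\qquad \pi_j=f_j/f_j(1),\qquad h_j=\cL^{\lambda_j-\lambda_{j-1}},
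\]
so that $f_j=h_jf_{j-1}$ and $\pi=\pi_J$. Let $\cM_j$ be any Markov kernel that leaves $\pi_j$ invariant, for example $M$ steps of Hamiltonian Monte Carlo. Write $\cM_j\zeta(\theta)=\int\zeta(\theta')\,\cM_j(\theta,d\theta')$. Temperatures and kernels are fixed in advance, as the theory of \cite{liang} also requires (see Appendix~B there).

\medskip\noindent
\textbf{The SMC$_\parallel$ algorithm} \cite[Algorithms 2 and 3]{liang} starts from weights $Z_0^p=1$ and independent particles $\theta_0^{i,p}\sim\pi_0$, for $1\le i\le N$ and $1\le p\le P$. Let $\cF_j$ be generated by all particles up to stage $j$. For $j=1,\dots,J$, the update is
\begin{equation}\label{eq:alg}
Z_j^p=Z_{j-1}^p\,\frac1N\sum_{k=1}^N h_j(\theta_{j-1}^{k,p}),
\qquad
\theta_j^{i,p}\sim\frac{\sum_{k=1}^N h_j(\theta_{j-1}^{k,p})\,\cM_j(\theta_{j-1}^{k,p},\cdot)}{\sum_{k=1}^N h_j(\theta_{j-1}^{k,p})},
\end{equation}
where the $NP$ draws are independent given $\cF_{j-1}$. Each draw is one selection followed by one mutation.

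\medskip\noindent
\textbf{The estimator} combines the $P$ sample means of $\varphi$ with weights proportional to $Z_J^p$. Equivalently,
\begin{equation}\label{eq:est}
\hat\varphi=\frac{S_J(\varphi)}{S_J(1)},
\qquad\text{where}\qquad
S_j(\zeta)=\sum_{p=1}^P\sum_{i=1}^N Z_j^p\,\zeta(\theta_j^{i,p}).
\end{equation}

\section{Comparison of proofs}\label{sec:compare}

\textbf{One sampler at a time.} The proof in \cite[Appendix C]{liang} has three layers. It first quotes from Del Moral \cite{dm} that the unnormalized estimator of one sampler is unbiased and has variance $O(1/N)$. All the analysis of the particle system lies in that citation. It then averages over the $P$ samplers. Finally it splits the error of the ratio in two, and estimates the numerator and the denominator separately. A strong mixing condition is assumed throughout.

\medskip\noindent
\textbf{General interaction.} The rate also follows from Theorem~1(3) of Whiteley, Lee and Heine \cite{wlh}, with a block-diagonal interaction matrix. Their result is much more general, and it already shows that the rate needs neither mixing nor a lower bound on $\cL$. Its proof expands the error as a martingale with one increment per particle and stage, built from products of Feynman--Kac operators and interaction matrices. It then applies a martingale moment inequality and treats the ratio.

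\medskip\noindent
\textbf{The present proof} works with the pooled sum $S_j(\zeta)$, and only with \emph{centred} functions, meaning $f_j(\zeta)=0$. Pooling produces the factor $NP$ directly, so the single-sampler theorem and the averaging step are not needed. Centring is preserved from one stage to the previous one, so second moments can be bounded without first proving unbiasedness. Centring also leaves no error to estimate in the denominator, for which a deterministic lower bound suffices.

\medskip\noindent
\textbf{Origin of the ingredients.} Induction on the MSE is standard for a single particle filter \cite{cd}, and centring is standard in central limit theorems for ratio estimators; see, for example, \cite[Section 3]{verge}. The closest precedent is due to Sen and Thiery \cite[equation (9) and Section 4.2]{sen}. They use the same conditional mean and conditional variance of a pooled sum, together with unbiasedness, to prove consistency under random interaction. Their non-asymptotic bound requires a connected network, which excludes independent samplers. The contribution here is to arrange these known ingredients into a shorter complete proof.

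\section{Convergence of parallel SMC (SMC$_\parallel$)}

Write $\kappa=\sup\cL/\inf\cL$.

\begin{theorem}\label{thm:main}
If $\kappa<\infty$, then for every bounded $\varphi:\sTheta\to\mathbb R$ and all $N,P,J\ge1$,
\[
\bbE\big[(\hat\varphi-\pi(\varphi))^2\big]\le\frac{(J+1)\,\kappa^2\,|\varphi-\pi(\varphi)|_\infty^2}{NP}.
\]
\end{theorem}

This contains Theorem~4.1 of \cite{liang}. Assumption~C.1 there gives $\kappa<\infty$, and the test functions there are bounded, since $|\varphi|_\infty$ enters the constant. The bounds on the densities of $f_j$ and the mixing Assumption~C.2 are not used. The constant does not depend on $N$, $P$ or the number $M$ of mutation steps. For vector-valued $\varphi$, sum over the coordinates.

\medskip\noindent
\textbf{The proof in brief.} Scale $\cL$ to be at most $1$. Given the past, $S_j(\zeta)$ is a sum of $NP$ independent bounded terms, and its mean is a sum of the same kind one stage earlier. Each stage therefore adds $O(NP)$ to the second moment. The error is such a sum divided by $S_J(1)\ge NP/\kappa$. The details are in Appendix~\ref{app:theory}.

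\medskip\noindent
\textbf{Weaker hypotheses.} A few more lines, given in Appendix~\ref{app:ext}, remove either the bound on $\varphi$ or the lower bound on $\cL$.

\begin{proposition}\label{prop:ext}
For all $N,P,J\ge1$, the MSE of $\hat\varphi$ is at most $(J+1)K/(NP)$, where
\begin{itemize}
\item[(i)] $K=\kappa^2\Var_\pi(\varphi)$, if $\kappa<\infty$ and $\pi(\varphi^2)<\infty$;
\item[(ii)] $K=4\,|\varphi-\pi(\varphi)|_\infty^2\,|\cL|_\infty/\pi_0(\cL)$, if $\varphi$ is bounded, even when $\inf\cL=0$.
\end{itemize}
\end{proposition}

Part (ii) covers predictive probabilities of softmax networks with Gaussian priors, whose likelihoods are not bounded away from zero.

\section{Discussion of Limitations}

The constants above are typically exponential in the size of the data set. They hold for all invariant kernels, so they do not show the benefit of good mutations. For a single sampler, that benefit is quantified in \cite{schweizer}.

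Temperatures and kernels taken from an independent pilot run are covered, by conditioning on that run. Adaptation within each sampler is known to bias the evidence estimate \cite{dai,liang}. Example~\ref{ex:adapt} shows that it can also make $\hat\varphi$ inconsistent in $P$, so the theorem does not extend to that setting.

\section{Conclusion}

The rate $1/(NP)$ for SMC$_\parallel$ follows from four facts. New particles are conditionally independent, the evidence weight cancels the normalization in the selection step, mutation preserves the current target, and the likelihood is bounded.

\appendix

\section{Theoretical results}\label{app:theory}

\subsection{Normalization and Lemma}

Dividing $\cL$ by a constant leaves the $\pi_j$ and the law of the particles unchanged. It rescales all the $Z_J^p$ equally, so $\hat\varphi$ is unchanged too. We may therefore assume $\sup\cL=1$. Then $0<h_j\le1$ and $0<Z_j^p\le1$.

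\begin{lemma}\label{lem:main}
If $0\le j\le J$, $|\zeta|_\infty\le c$ and $f_j(\zeta)=0$, then $\bbE[S_j(\zeta)^2]\le(j+1)NPc^2$.
\end{lemma}

\subsection{Proof of Lemma \ref{lem:main}}

\begin{proof}
We use induction on $j$. The case $j=0$ holds because $S_0(\zeta)$ is a sum of $NP$ independent terms of mean zero, each bounded by $c$.

Let $j\ge1$ and put $\zeta'=h_j\,\cM_j\zeta$. Then $|\zeta'|_\infty\le c$, and invariance gives
\begin{equation}\label{eq:inv}
f_{j-1}(\zeta')=f_j(\cM_j\zeta)=f_j(\zeta),
\end{equation}
so the induction hypothesis applies to $\zeta'$.

Given $\cF_{j-1}$, the weights $Z_j^p$ are known, and the $NP$ terms of $S_j(\zeta)$ are independent and bounded by $c$. The conditional variance of $S_j(\zeta)$ is thus at most $NPc^2$. In \eqref{eq:alg}, the sum in $Z_j^p$ cancels the denominator of the sampling law. Hence each of the $N$ terms from sampler $p$ has conditional mean $N^{-1}Z_{j-1}^p\sum_k\zeta'(\theta_{j-1}^{k,p})$, and
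\begin{equation}\label{eq:mean}
\bbE[S_j(\zeta)\mid\cF_{j-1}]=S_{j-1}(\zeta').
\end{equation}
Adding the conditional variance to the squared conditional mean and taking expectations,
\[
\bbE[S_j(\zeta)^2]\le NPc^2+\bbE[S_{j-1}(\zeta')^2]\le(j+1)NPc^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $\zeta=\varphi-\pi(\varphi)$, so that $f_J(\zeta)=0$. Since $\cL\ge1/\kappa$, each weight satisfies $Z_J^p\ge\prod_{j=1}^J\kappa^{-(\lambda_j-\lambda_{j-1})}=1/\kappa$. By \eqref{eq:est},
\begin{equation}\label{eq:ratio}
|\hat\varphi-\pi(\varphi)|=\frac{|S_J(\zeta)|}{S_J(1)}\le\frac{\kappa\,|S_J(\zeta)|}{NP}.
\end{equation}
Square, take expectations and apply Lemma~\ref{lem:main}.
\end{proof}

\section{Further results}

\subsection{Proof of Proposition \ref{prop:ext}}\label{app:ext}

\begin{proof}
Keep $\sup\cL=1$. We first show that every bounded $\zeta$ satisfies
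\begin{equation}\label{eq:l2}
\bbE[S_j(\zeta)]=NP\,f_j(\zeta),\qquad \Var S_j(\zeta)\le(j+1)NP\,f_j(\zeta^2).
\end{equation}
Both claims hold for $j=0$, where the particles are independent draws from $f_0$. Identities \eqref{eq:inv} and \eqref{eq:mean} did not use centring, and they give the first claim by induction.

For the second claim, $(Z_j^p)^2\le Z_j^p$ shows that the conditional variance of $S_j(\zeta)$ is at most $\bbE[S_j(\zeta^2)\mid\cF_{j-1}]$. By the first claim and the law of total variance,
\[
\Var S_j(\zeta)\le NP\,f_j(\zeta^2)+\Var S_{j-1}(\zeta').
\]
Jensen's inequality and $h_j\le1$ give $(\zeta')^2\le h_j\cM_j(\zeta^2)$. Thus $f_{j-1}((\zeta')^2)\le f_j(\zeta^2)$ by \eqref{eq:inv}, and the second claim follows by induction.

Now let $\zeta=\varphi-\pi(\varphi)$ and $Z=f_J(1)=\pi_0(\cL)\le1$.

(i) For bounded $\varphi$, combine \eqref{eq:ratio} and \eqref{eq:l2} with $f_J(\zeta)=0$ and $f_J(\zeta^2)=Z\Var_\pi(\varphi)$. For general $\varphi$, apply this to the truncations $\varphi_n=\max(-n,\min(\varphi,n))$. Their estimators converge pointwise to $\hat\varphi$, and their means and variances under $\pi$ converge to those of $\varphi$. Fatou's lemma gives the bound.

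(ii) We handle the ratio as in \cite[Lemma 2.2]{schweizer}. The error $e=S_J(\zeta)/S_J(1)$ satisfies $|e|\le|\zeta|_\infty$ and
\[
NPZ\,e=S_J(\zeta)-e\,\big(S_J(1)-NPZ\big).
\]
By \eqref{eq:l2}, each of the two terms on the right has second moment at most $(J+1)NPZ\,|\zeta|_\infty^2$. Hence $\bbE[e^2]\le4(J+1)|\zeta|_\infty^2/(NPZ)$.
\end{proof}

\subsection{Adaptive tempering}

\begin{example}\label{ex:adapt}
Let each sampler choose the largest $\lambda_j\le1$ for which the effective sample size (ESS)
\[
\Big(\sum_k h_j(\theta_{j-1}^{k,p})\Big)^2\Big/\sum_k h_j(\theta_{j-1}^{k,p})^2
\]
is at least $N/2$, as in \cite[Example B.1]{liang}. Take $N=3$, $\sTheta=\{0,1\}$ and $\pi_0$ uniform. Let $\cL(0)=1$ and $\cL(1)=s^2$, where $s=4+3\sqrt2$. Use the kernels $\cM_j(\theta,\cdot)=(\delta_\theta+\pi_j)/2$. All densities and transition probabilities are bounded away from zero, so both assumptions of \cite{liang} hold.

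Put $r=h_j(1)\ge1$. If exactly one particle is at $1$, the ESS is $(r+2)^2/(r^2+2)$. This decreases in $r$ and equals $3/2$ at $r=s$. In every other configuration the ESS is at least $2$. Let $A$ be the event that exactly one initial particle is at $1$, which has probability $3/8$. The schedule is then $(0,\frac12,1)$ on $A$ and $(0,1)$ otherwise, so it is determined by $\cF_0$.

Let $\varphi(0)=-1$ and $\varphi(1)=s^{-2}$, so that $\pi(\varphi)=0$. Each kernel halves centred functions. For one sampler, \eqref{eq:inv} and \eqref{eq:mean}, which do not require $\sup\cL=1$, therefore give
\[
\bbE[S_J(\varphi)\mid\cF_0]=2^{-J}S_0(\cL\varphi).
\]
The variable $S_0(\cL\varphi)$ has mean zero and equals $-1$ on $A$. Hence $\bbE[S_J(\varphi)]=(\frac12-\frac14)\cdot\frac38=\frac3{32}$, while $0<S_J(1)\le3s^2$. By the strong law of large numbers over the samplers, $\hat\varphi$ converges almost surely as $P\to\infty$ to a constant that is at least $1/(32s^2)$. Since $\pi(\varphi)=0$, the MSE does not tend to zero.
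\end{example}

\end{document}
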